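# A Telescoping Proof of the Generalisation Bound for Kernel PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the theorem of Shawe-Taylor, Williams, Cristianini and Kandola that bounds the expected residual of kernel PCA by the tail of the Gram spectrum and a data-dependent penalty. The proof expands two squares, sums a telescoping series and applies the Hoeffding–Azuma inequality. It needs no Rademacher complexity, no concentration inequality for a supremum and no comparison of population and sample moments. It gives the full statement with smaller constants, together with the two companion bounds on projections.**

## I. Introduction

Kernel Principal Component Analysis (PCA) [1] uses the Gram matrix of a sample to select a subspace of a feature space. Shawe-Taylor *et al.* [2] proved that this subspace also fits new data when the sample eigenvalues decay quickly. Their bound is independent of the dimension of the feature space and holds for all projection dimensions at once. Its complexity term is computed from the sample, and its confidence term does not grow with the projection dimension. The aim of this paper is a simple proof that keeps all of these properties.

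The argument in [2] writes the residual as a linear function in an augmented feature space and applies the Rademacher bounds of Bartlett and Mendelson [3]. These rest on symmetrisation and two applications of McDiarmid's inequality [4].

The simplest earlier route that we know to a bound of this kind is the global analysis of Blanchard *et al.* [5], later adapted by Drees and Sabourin [6]. It works with Hilbert–Schmidt operators, as we shall, and has three probabilistic stages. The largest deviation over subspaces of a given dimension is shown to concentrate about its mean. That mean is bounded by a population moment. A further concentration argument then replaces the population moment by a sample moment.

Other approaches lead to different statements. Reiß and Wahl [7, Proposition 2.2] bound the excess risk by applying the Cauchy–Schwarz inequality directly to the covariance error. Combined with the usual tail bound for that error, this multiplies the confidence term by the square root of the projection dimension. The operator norm bound of Martinez-Taboada and Ramdas [8] gives an error linear in that dimension. The PAC-Bayes bounds of Haddouche *et al.* [9] involve the cardinality of the input space.

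Our method comes from online learning. Kakade *et al.* [10] used its techniques to bound the complexity of linear classes. Rakhlin and Sridharan [11] derived tail bounds for vectors from projected gradient descent and a scalar martingale inequality. Lugosi and Neu [12] developed a general conversion of regret bounds into generalisation bounds, including union bounds over several learners and empirical complexity terms. The contribution here is to show that one particular gradient recursion reduces the theorem of [2] to a few lines. We have not found this proof in the literature.

To state the results, let $p$ be a probability measure on $\mathcal X$. Let $\psi$ be a measurable map from $\mathcal X$ to a real Hilbert space $F$, with $\|\psi(x)\|\le R$ almost surely, and put $\kappa(x,z)=\langle\psi(x),\psi(z)\rangle$. As usual $F$ is taken to be separable, since only the closed span of the support matters. By adding zero coordinates we may suppose it infinite dimensional.

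Let $S=(x_1,\dots,x_m)$ be an i.i.d. sample from $p$. We write $\hat{\mathbb E}$ for the sample average, and $\mathbb E$ for expectation over a new point $x$ with $S$ held fixed. The empirical eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ are those of the Gram matrix $K=(\kappa(x_i,x_j))_{ij}$. The process eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of the operator

$$\mathcal K f(x)=\int_{\mathcal X}\kappa(x,z)f(z)\,dp(z)$$

on $L^2_p(\mathcal X)$, padded with zeros if necessary. Superscripts $\le k$ and $>k$ denote the sum of the first $k$ eigenvalues and the sum of the others.

Let $\hat u_1,\dots,\hat u_m$ be leading orthonormal eigenvectors of $C(S)=\hat{\mathbb E}[\psi(x)\psi(x)']$, where a prime denotes the adjoint and ties are broken arbitrarily. Let $\hat V_k$ be the span of the first $k$ of them. The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. Finally, fix $\delta\in(0,1)$ and set

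$$\varepsilon_\ell=\sqrt{\frac{\ell}{m}}\sqrt{\frac1m\sum_{i=1}^m\kappa(x_i,x_i)^2}+R^2\sqrt{\frac2m\ln\frac{2m}{\delta}}.$$

**Theorem 1:** With probability greater than $1-\delta$, for all $1\le k\le m$,

$$\lambda^{>k}\le\mathbb E\left[\|P^\perp_{\hat V_k}\psi(x)\|^2\right]\le\min_{1\le\ell\le k}\left[\frac1m\hat\lambda^{>\ell}+\varepsilon_\ell\right].$$

The main result of [2], its Theorem 1, is this statement with $\varepsilon_\ell$ replaced by the larger quantity

$$\frac{1+\sqrt\ell}{\sqrt m}\sqrt{\frac2m\sum_{i=1}^m\kappa(x_i,x_i)^2}+R^2\sqrt{\frac{18}m\ln\frac{2m}{\delta}}.$$

The same proof controls the part of the data that the projection retains. The next result implies Theorems 2 and 3 of [2], again with smaller constants.

**Theorem 2:** With probability greater than $1-\delta$, for all $1\le k\le m$,

$$\lambda^{\le k}\ge\mathbb E\left[\|P_{\hat V_k}\psi(x)\|^2\right]\ge\max_{1\le\ell\le k}\left[\frac1m\hat\lambda^{\le\ell}-\varepsilon_\ell\right]$$

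and

$$\mathbb E\left[\langle\hat u_k,\psi(x)\rangle^2\right]\ge\frac1m\hat\lambda_k-\varepsilon_1.$$

Section II collects the classical facts that we need. Section III proves a deterministic inequality, and Section IV deduces the two theorems from it.

## II. Background and Techniques

Our only concentration result is that of Hoeffding [13] and Azuma [14]. We include its proof for completeness.

**Theorem A:** Let $\xi_i\in[0,1]$ be a measurable function of $x_1,\dots,x_i$, and let $\mu_i$ be its conditional mean given $x_1,\dots,x_{i-1}$. Then for all $t>0$,

$$\Pr\left\{\sum_{i=1}^m(\mu_i-\xi_i)>\sqrt{mt/2}\right\}\le e^{-t}.$$

*Proof:* Given $x_1,\dots,x_{i-1}$, let $\varphi(\theta)$ be the logarithm of the conditional mean of $e^{\theta(\mu_i-\xi_i)}$. Both $\varphi$ and its derivative vanish at $0$. Its second derivative is the variance of a distribution on $[0,1]$, and so is at most $1/4$. Hence $\varphi(\theta)\le\theta^2/8$. By successive conditioning, the mean of $\exp(\theta\sum_i(\mu_i-\xi_i))$ is at most $e^{m\theta^2/8}$. Apply Markov's inequality with $\theta=\sqrt{8t/m}$. □

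Let $\mathcal H$ be the Hilbert space of Hilbert–Schmidt operators on $F$, with inner product $\langle A,B\rangle=\operatorname{tr}(A'B)$. All norms of operators below are taken in $\mathcal H$. Put $Z(x)=\psi(x)\psi(x)'$ and $C=\mathbb E[Z(x)]$. Then

$$\langle A,Z(x)\rangle=\langle A\psi(x),\psi(x)\rangle,\qquad \|Z(x)\|=\kappa(x,x),\qquad \|P_V\|^2=\dim V. \tag{1}$$

We next recall how eigenvalues measure projections. If $X$ has columns $\psi(x_i)$, then $K=X'X$ and $mC(S)=XX'$ have the same non-zero eigenvalues. Therefore

$$\begin{gathered}
\hat{\mathbb E}\left[\langle\hat u_\ell,\psi(x)\rangle^2\right]=\frac{\hat\lambda_\ell}m,\\
\hat{\mathbb E}\left[\|P_{\hat V_\ell}\psi(x)\|^2\right]=\frac{\hat\lambda^{\le\ell}}m,\qquad
\hat{\mathbb E}\left[\|P^\perp_{\hat V_\ell}\psi(x)\|^2\right]=\frac{\hat\lambda^{>\ell}}m .
\end{gathered}\tag{2}$$

Likewise, the map $L:F\to L_p^2(\mathcal X)$ given by $Lu=\langle\psi(\cdot),u\rangle$ satisfies $LL'=\mathcal K$ and $L'L=C$. Thus $C=\sum_j\lambda_ju_ju_j'$ for some orthonormal vectors $u_j$, and $\sum_j\lambda_j=\mathbb E[\|\psi(x)\|^2]$. The bounds involving process eigenvalues are instances of Fan's maximum principle [15].

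**Theorem B:** If $\dim V=k$, then $\mathbb E[\|P_V\psi(x)\|^2]\le\lambda^{\le k}$ and $\mathbb E[\|P_V^\perp\psi(x)\|^2]\ge\lambda^{>k}$.

*Proof:* The numbers $a_j=\|P_Vu_j\|^2$ lie in $[0,1]$ and have sum at most $k$. Hence

$$\mathbb E\left[\|P_V\psi(x)\|^2\right]=\sum_j\lambda_ja_j\le k\lambda_k+\sum_{j\le k}(\lambda_j-\lambda_k)=\lambda^{\le k}.$$

Subtracting from $\mathbb E[\|\psi(x)\|^2]$ gives the second claim. □

## III. A Telescoping Inequality

Consider the set

$$\mathcal Q=\left\{Q\in\mathcal H:\ 0\le\langle Qu,u\rangle\le\|u\|^2\ \text{ for all }u\in F\right\}.$$

It is closed and convex, and it contains $P_V$ for every finite dimensional $V$. Similar sets, with an added trace constraint, are used in online PCA [16], [17]. Omitting that constraint lets one set serve all dimensions.

Let $\Pi(Y)$ be the point of $\mathcal Q$ nearest to $Y\in\mathcal H$. As for any non-empty closed convex set in a Hilbert space, $\Pi$ is continuous and satisfies the obtuse angle condition

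$$\langle Y-\Pi(Y),\,\Pi(Y)-P\rangle\ge0\qquad\text{for all }P\in\mathcal Q. \tag{3}$$

Write $Z_i=Z(x_i)$. For a step size $\eta>0$, define

$$Y_0=0,\qquad Q_i=\Pi(Y_{i-1}-\eta C),\qquad Y_i=Q_i+\eta Z_i. \tag{4}$$

Note that $Q_i$ depends on the sample only through $x_1,\dots,x_{i-1}$. The recursion appears only in the proof, so it may use the unknown operator $C$.

The following is Zinkevich's gradient descent bound [18] in the composite form of Duchi *et al.* [19], in which the fixed part $C$ of the increments does not enter the sum of squares.

**Proposition C:** For every sample and every $P\in\mathcal Q$,

$$\sum_{i=1}^m\langle P-Q_i,\,Z_i-C\rangle\le\frac{\|P\|^2}{2\eta}+\frac\eta2\sum_{i=1}^m\|Z_i\|^2.$$

*Proof:* By (3) we have $\langle Y_{i-1}-Q_i,\,Q_i-P\rangle\ge\eta\langle C,\,Q_i-P\rangle$. Expanding two squares about $Q_i$ therefore gives

$$\begin{aligned}
\|Y_{i-1}-P\|^2&\ge\|Q_i-P\|^2+2\eta\langle Q_i-P,C\rangle,\\
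\|Y_i-P\|^2&=\|Q_i-P\|^2+2\eta\langle Q_i-P,Z_i\rangle+\eta^2\|Z_i\|^2.
\end{aligned}$$

Subtract the second line from the first and sum over $i$. The left side telescopes to $\|P\|^2-\|Y_m-P\|^2\le\|P\|^2$. Rearranging and dividing by $2\eta$ gives the claim. □

## IV. Bounding the Residual

We now compare the loss of an arbitrary subspace with the losses of the operators $Q_i$. Each $Q_i$ is determined before $x_i$ is drawn, so Theorem A applies to the latter.

**Theorem 3:** With probability at least $1-\delta/2$, for all $1\le\ell\le m$ and all subspaces $V$ of dimension $\ell$,

$$\mathbb E\left[\|P_V^\perp\psi(x)\|^2\right]\le\hat{\mathbb E}\left[\|P_V^\perp\psi(x)\|^2\right]+\varepsilon_\ell. \tag{5}$$

The same statement holds with (5) replaced by

$$\mathbb E\left[\|P_V\psi(x)\|^2\right]\ge\hat{\mathbb E}\left[\|P_V\psi(x)\|^2\right]-\varepsilon_\ell. \tag{6}$$

*Proof:* Rescale $\psi$ so that $R=1$. Put $t=\ln(2m/\delta)>1/2$ and $T=\sum_i\kappa(x_i,x_i)^2\le m$. For $Q\in\mathcal Q$ define the loss

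$$g_Q(x)=\kappa(x,x)-\langle Q,Z(x)\rangle\in[0,1].$$

By (1), $g_{P_V}(x)=\|P_V^\perp\psi(x)\|^2$.

Run the recursion (4) with each of the $m$ step sizes $\eta=\sqrt m/j$, $j=1,\dots,m$. Apply Theorem A to $\xi_i=g_{Q_i}(x_i)$, whose conditional mean is $\mathbb E[g_{Q_i}]$. Outside an event of probability at most $me^{-t}=\delta/2$, all $m$ runs satisfy

$$M_\eta:=\sum_{i=1}^m\left(\mathbb E[g_{Q_i}]-g_{Q_i}(x_i)\right)\le\sqrt{mt/2}.$$

Fix a sample for which this holds, and let $P=P_V$ with $\dim V=\ell$. For each of the step sizes, Proposition C and (1) give

$$\begin{aligned}
m\left(\mathbb E[g_P]-\hat{\mathbb E}[g_P]\right)&=M_\eta+\sum_{i=1}^m\langle P-Q_i,\,Z_i-C\rangle\\
&\le\sqrt{mt/2}+\frac{\ell j}{2\sqrt m}+\frac{T\sqrt m}{2j}.
\end{aligned}$$

Take $j$ to be the least positive integer with $j\ge\sqrt{mT/\ell}$. Then $j\le m$ and $j\le\sqrt{mT/\ell}+1$, so the right side is at most

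$$\sqrt{mt/2}+\sqrt{\ell T}+\frac{\ell}{2\sqrt m}\le\sqrt{\ell T}+\sqrt{2mt}=m\varepsilon_\ell,$$

where we used $\ell\le m$ and $t>1/2$. This proves (5).

For (6), use instead the loss $g_Q(x)=1-\langle Q,Z(x)\rangle$. It also lies in $[0,1]$, and the argument is unchanged. ■

*Proof of Theorem 1.* The first inequality is Theorem B. For $\ell\le k$ we have $\hat V_\ell\subseteq\hat V_k$, so on the event where (5) holds, equation (2) gives

$$\mathbb E\left[\|P^\perp_{\hat V_k}\psi(x)\|^2\right]\le\mathbb E\left[\|P^\perp_{\hat V_\ell}\psi(x)\|^2\right]\le\frac1m\hat\lambda^{>\ell}+\varepsilon_\ell.$$

This event has probability at least $1-\delta/2>1-\delta$. ■

*Proof of Theorem 2.* The first inequality is again Theorem B. For the second, apply (6) and (2) to $V=\hat V_\ell\subseteq\hat V_k$. For the third, apply them to the line spanned by $\hat u_k$. ■

## V. Conclusions

The generalisation bound for kernel PCA follows from one deterministic inequality and one scalar tail bound. The three probabilistic stages of the earlier route are replaced by Theorem A and a union bound, and the martingale argument behind Theorem A is already part of the usual proof of McDiarmid's inequality.

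Each feature of the bound can be read off from the recursion. The projection dimension enters as the squared distance $\|P_V\|^2$ from the starting point. The sample quantity $\sum_i\kappa(x_i,x_i)^2$ enters through the squared lengths of the steps, so no population moment has to be estimated. The exceptional event is defined without reference to any subspace, which is why the result holds for all dimensions at once with a common confidence term.
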